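# A Quasi-Polynomial Dichotomy for Lexicographic Value Symmetry Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walsh proved that complete propagation of the lexicographic value symmetry breaking constraint is NP-hard for one family of groups. We classify all permutation groups up to quasi-polynomial bounds, when the ordering of the values is part of the input. On any class of groups, either a simple automaton for the constraint has quasi-polynomially many states, or the constraint has no quasi-polynomial size CNF decomposition. In the second case it has no quasi-polynomial time propagator either, assuming a circuit lower bound for 3-SAT. We also prove NP-completeness, under any ordering, for every efficiently constructible family of exponentially large solvable groups.

## 1 Introduction

The values in a constraint problem can be symmetric in many ways. In a timetable, for example, we may be able to permute the rooms, rotate the days, or do both at once. The usual static remedy keeps only the lexicographically least assignment in each symmetry class. Walsh showed that pruning every value this constraint rules out is NP-hard when the values form many interchangeable pairs [19]. It is polynomial when they form a bounded number of interchangeable classes [18]. These results say little about other groups.

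We show here that one parameter decides the matter for all groups, up to quasi-polynomial bounds and with the value ordering part of the input. It is the number of states of an automaton that remembers which symmetries are still unbroken. Whenever this automaton is large, some ordering lets the constraint express large satisfiability problems (Theorems 1 and 8). The resulting lower bound on CNF decompositions is unconditional. The lower bound on running time assumes that 3-SAT is hard for circuits. For groups without large alternating sections, such as solvable groups, the size of the group already decides, whatever the ordering. This gives an NP-completeness theorem that has Walsh's as a special case (Theorem 4).

## 2 Background

Variables $X_1,\dots,X_n$ have domains within an ordered set $\Omega$ of $m\ge2$ values. Logarithms are to base 2, and $\ell=\lceil\log m\rceil$. *Quasi-polynomial* in $x$ means at most $2^{O(\log^c x)}$ for a constant $c$. A *support* of a constraint is a satisfying assignment drawn from the domains. The constraint is *generalized arc consistent* (GAC) iff each value of each domain occurs in a support.

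A *CNF decomposition* has a Boolean variable for each assignment $X_i=v$, and may have others. Once the variables of the absent values are set to false, unit propagation must fail iff there is no support. Otherwise it must remove exactly the unsupported values.

For a set $\Sigma$ of permutations of $\Omega$, the constraint $\mathrm{ValSymBreak}(\Sigma)$ requires
$$[X_1,\dots,X_n]\le_{\rm lex}[\sigma(X_1),\dots,\sigma(X_n)]\qquad\text{for all }\sigma\in\Sigma .$$
Unless we say otherwise, $\Sigma$ is a group $G$ given by generators. We view assignments as words, and call a word *accepted* if it satisfies the constraint. We write $G_A$ for the subgroup fixing every value of a set or word $A$, and $G_{A,x}$ for $G_{A\cup\{x\}}$. If $H$ preserves a set $E$, then $H^E$ is the group it induces on $E$. Orbits, pointwise stabilizers and elements mapping one tuple to another can be computed in polynomial time [17].

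By looking at the first position where a word and its image differ, we see that a word is accepted iff each letter is least in its orbit under the stabilizer of the earlier letters (compare [14, 16]). Accepted words are therefore recognized by an automaton whose *states* are the groups $G_a$ for accepted words $a$. This is the reachable part of the automaton of [5]. Let $N(G)$ be its largest number of states over all orderings of $\Omega$.

We need two simple facts about states. Under a given ordering, every pointwise stabilizer is conjugate to a state, since every word has an accepted image. If the ordering begins with the values of $A$, then $G_A$ is itself a state, since listing $A$ in increasing order gives an accepted word.

A *section* of a group is a quotient of a subgroup. Let $\alpha(G)$ be the largest $k$ for which $\mathrm{Alt}(k)$ is a section of $G$. Solvable groups have $\alpha\le4$. For $k\ge5$, a section $\mathrm{Alt}(k)$ of a group is a section of one of its composition factors. We use three published results.

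**(M)** (Maróti [12].) Let $Q$ be a primitive group of degree $\nu$. Then $\mathrm{Alt}(k)^e\le Q\le\mathrm{Sym}(k)\wr\mathrm{Sym}(e)$ with $\nu=\binom kj^e$ and $1\le j<k$, or $Q$ is one of four Mathieu groups, or $|Q|<\nu^{1+\log\nu}$.

**(J)** (Jordan and Liebeck; see [8, Theorem 5.2A].) Let $|\Gamma|=k\ge10$ and $1\le j\le k/4$. A subgroup of $\mathrm{Alt}(\Gamma)$ of index less than $\binom kj$ preserves some set $T$ with $|T|<j$ and contains $\mathrm{Alt}(\Gamma\setminus T)$.

**(B)** (Babai's Unaffected Stabilizers Lemma [3].) Let $\varphi$ be a homomorphism from $K\le\mathrm{Sym}(\Omega)$ onto $\mathrm{Alt}(k)$, where $k>\max(8,2+\log m)$. Let $U=\{x:\varphi(K_x)=\mathrm{Alt}(k)\}$. Then $\varphi(K_U)=\mathrm{Alt}(k)$.

In the first case of (M) we have $k^e\le\nu$, so $|Q|\le\nu^{k+\log\nu}$. Hence every primitive group satisfies
$$\log|Q|=O\big((\alpha(Q)+\log\nu)\log\nu\big).\tag{1}$$
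Also, a composition factor $S$ of $G$ that is not alternating has $\alpha(S)=O(\ell^2)$. To see this, take a minimal subgroup of $G$ mapping onto $S$, and the stabilizer in it of a value it moves. This stabilizer maps to a proper subgroup of $S$ of index at most $m$. So $S$ is primitive of some degree at most $m$, and (M) gives $\log|S|=O(\ell^2)$.

## 3 A dichotomy

Walsh's reduction first chooses a truth assignment and then tests one literal of each clause. We isolate what a group must provide for this idea to work.

Fix an ordering. An *$r$-switch* consists of a word $a$, *keys* $c_j^0,c_j^1$, and $2r$ distinct *tests* $t_j^0,t_j^1$, for $1\le j\le r$. Keys and tests are values. For every $b\in\{0,1\}^r$ and every possibly empty word $w$ of tests, we require that
$$a\,c_1^{b_1}\cdots c_r^{b_r}\,w\ \text{ is accepted}\iff\text{every letter of $w$ is among }t_1^{b_1},\dots,t_r^{b_r}.$$
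Repeated letters can be deleted from $a$, so we assume $|a|\le m$.

A switch encodes any CNF formula on $r$ Boolean variables. We spell out $a$ with singleton domains. Next come $r$ variables with domains $\{c_j^0,c_j^1\}$. Last comes one variable per clause. Its domain contains $t_j^1$ if the $j$th Boolean variable occurs positively in the clause, and $t_j^0$ if it occurs negatively. There is a support iff the formula is satisfiable.

We can turn this into a question about GAC. Start from a formula on $r-1$ variables and add the $r$th variable positively to each clause. Every value except the key $c_r^0$ now has a support. So the constraint is GAC iff the original formula is satisfiable.

Our lower bound on running time uses the following hypothesis.

**(H)** For some $\delta>0$ and all sufficiently large $r$, 3-SAT on $r$ variables needs circuits of size at least $2^{r^\delta}$.

**Theorem 1.** *Let $\mathcal G$ be any class of permutation groups. Consider $\mathrm{ValSymBreak}(G)$ for $G\in\mathcal G$, with the ordering of the values part of the input.*

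1. *If $N(G)$ is quasi-polynomial in $m$ on $\mathcal G$, then GAC can be enforced in quasi-polynomial time, and there are CNF decompositions of size quasi-polynomial in $n+m$.*
2. *Otherwise there are no such decompositions. If (H) holds, then GAC cannot be decided in quasi-polynomial time either.*

**Proof:** We can build the automaton by breadth-first search, naming each state by the values it fixes. An automaton constraint has a GAC propagator and a CNF decomposition that are polynomial in $n$ and the size of the automaton [4, 15]. This proves the first part.

For the second part we use Theorem 8, proved below: a group with no $r$-switch under any ordering has $\log N(G)=O(r^9\ell^{15})$. Hence, for every integer $b\ge1$, the class contains groups with arbitrarily large $m$ that have an $r$-switch with $r=\ell^b$.

Suppose GAC can be decided in quasi-polynomial time. Hardwiring the group, the ordering and the switch gives circuits of size $2^{O(\ell^c)}$ for 3-SAT on $r-1$ variables, with $c$ independent of $b$. Taking $b>c/\delta$ contradicts (H).

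Now suppose there are quasi-polynomial decompositions. As shown in [6], a decomposition yields a monotone circuit, only polynomially larger, that decides from the domains whether a support exists. (Unroll the rounds of unit propagation, which are monotone in the set of absent values, and dualize.)

Let $v=\lfloor\sqrt r\rfloor$. We encode the existence of a $k$-clique in a graph on $v$ vertices, using variables $y_{i,p}$ for $i\le k$ and $p\le v$. There is a clause $\bigvee_p y_{i,p}$ for each $i$. For $i\ne j$ and all $p,q$ there is a clause $\neg y_{i,p}\vee\neg y_{j,q}$, to which we add the literal $y_{i,p}$ exactly when $pq$ is an edge. In the resulting $O(m^2)$ domains, the presence of each value is either constant or the presence of one edge. We thus get monotone circuits of size $2^{O(\ell^c)}$ for clique. For suitable $k$ and all large $v$, such circuits need size $2^{v^{1/4}}$ [1]. Taking $b>8c$ gives a contradiction. $\Box$

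It remains to find switches.

## 4 Arbitrary orderings

We first note that pairs of values need not be interchangeable to give a switch.

**Theorem 2.** *Let $H$ be a state. For $1\le j\le2r$, let $v_j<u_j$ be the two least values of an orbit of $H$, these orbits being distinct. Suppose that, for each $j$, some $h_j\in H$ maps $u_j$ to $v_j$ and fixes the values of all the other pairs. Then there is an $r$-switch.*

**Proof:** Let $H=G_a$ with $a$ accepted, and continue $a$ using only values from the pairs. The letter $v_j$ is always allowed. Once $v_j$ has been used it is fixed, so $u_j$ is allowed. Using $u_j$ before $v_j$ violates the constraint for $h_j$. So we may take $v_{2j-1},v_{2j}$ as the $j$th keys and $u_{2j-1},u_{2j}$ as the $j$th tests. $\Box$

Such pairs occur in every large group without large alternating sections.

**Theorem 3.** *Fix any ordering. Let $H$ be a pointwise stabilizer in $G$, let $E$ be a set preserved by $H$, and let $d\ge\alpha(H^E)$. If there is no $r$-switch, then*
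$$\log|H^E|=O\big(r(d+\ell)^2\ell^3\big).$$

**Proof:** We first bound how often the orbit of a value $z\in E$ can shrink along a descending chain of subgroups of $Y=H^E$. Choose $Y_z=Y_0<Y_1<\dots<Y_e=Y$, each maximal in the next. Let $Q_i$ be the primitive group induced by $Y_i$ on the cosets of $Y_{i-1}$. The degrees of the $Q_i$ multiply to at most $m$. Under $K\le Y$, the orbit of $z$ has size $\prod_i[K\cap Y_i:K\cap Y_{i-1}]$. The $i$th factor depends only on the image of $K\cap Y_i$ in $Q_i$. Whenever the orbit shrinks, one of these images at least halves. By (1), this happens at most $\lambda=O((d+\ell)\ell)$ times.

After conjugating, we may assume that $H$ is a state. We proceed in rounds, starting from $K=H$, until $K$ fixes $E$ pointwise. In a round, we list the ordered pair of the two least values of each non-trivial $K$-orbit in $E$. We select pairs from this list greedily. A pair may be selected if its orbit, as an ordered pair, is the same under $K$ as under the subgroup of $K$ fixing all pairs selected so far.

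Suppose we select $2r$ pairs $(v_j,u_j)$. By the orbit-stabilizer formula, $K$ is transitive on the product of their orbits. The orbit of $(v_j,u_j)$ contains a pair with second entry $v_j$. So some element of $K$ maps $u_j$ to $v_j$ and fixes the other pairs. Theorem 2 then gives an $r$-switch.

Selection therefore stops earlier. We end the round by replacing $K$ with the stabilizer of the selected pairs. This has index at most $m^{4r}$. It is again a state, reached by appending $v_ju_j$ for each selected pair. The orbit of every listed pair has shrunk, as no further pair could be selected.

To count the rounds, take $z\in E$ that is still moved at the start of the last round. At the starts of rounds, its orbit takes at most $\lambda$ different forms $O$. While $O$ is unchanged, so is its listed pair $(v,u)$. The orbit of this pair has size $|O|$ times the size of the $K_v$-orbit of $u$. Each round that preserves $O$ thus shrinks the latter orbit, and there are at most $\lambda$ such rounds. In total there are at most $\lambda(\lambda+1)$ rounds, so $\log|H^E|\le4r\lambda(\lambda+1)\ell$. $\Box$

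This proof is an algorithm, so it gives NP-completeness under ordinary reductions.

**Theorem 4.** *Let $G_1,G_2,\dots$ be groups on ordered sets of values, computable together with their orderings in time polynomial in $i$. Suppose $\log|G_i|\ge i^{\varepsilon}\alpha(G_i)^2$ for some $\varepsilon>0$ and all large $i$. Then deciding GAC for the constraints $\mathrm{ValSymBreak}(G_i)$ is NP-complete. It remains so for $\mathrm{ValSymBreak}(\Sigma)$, where $\Sigma$ is a listed subset of $G_i$ with at most $m$ elements.*

**Proof:** Acceptance of a word can be checked in polynomial time, so a list of supports certifies GAC. For hardness, take a formula on $r-1$ variables. The group $G_i$ has $\ell=O(\log i)$. So for a suitable $i$ polynomial in $r$, its order exceeds the bound of Theorem 3. The rounds of that proof, run with $H=G_i$ and $E=\Omega$, then find an $r$-switch in polynomial time. We apply the encoding of Section 3. The proof of Theorem 2 uses only $h_1,\dots,h_{2r}$ to reject words, so these symmetries can serve as $\Sigma$. $\Box$

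Walsh's theorem is the case of $i$ interchangeable pairs. Theorem 4 covers every efficiently constructible family of solvable groups with $|G_i|\ge2^{i^{\varepsilon}}$, under any ordering.

Conversely, every state is reached by a word in which each letter at least halves the stabilizer. Hence $N(G)\le(m+1)^{\log|G|}$. So if $\alpha$ is polylogarithmic in $m$ on a class, the dichotomy of Theorem 1 holds even when one ordering is prescribed for each group. The tractable case is then the one in which $|G|$ is quasi-polynomial in $m$.

With large alternating sections, the ordering does matter. Let $\mathrm{Sym}(k)\times\mathrm{Sym}(k)$ permute the rows and columns of a grid of values. If we order the cells row by row, an accepted word uses an initial segment of the rows and of the columns. There are then at most $(k+1)^2$ states. Now let $6r\le k$. Put the cells $(j,j)$ for $j\le2r$ first, followed by the pairs of cells $(j,2r+2j-1),(j,2r+2j)$. Theorem 2 gives an $r$-switch.

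## 5 Interchangeable blocks

*Throughout Sections 5 to 7, we assume that $G$ has no $r$-switch under any ordering.* We first show that $G$ then consists, roughly speaking, of a few classes of interchangeable blocks of values.

Let $D=Cr\ell^2$ for a large absolute integer constant $C$. In particular, $D\ge2r(\ell+2)$, and $D>\alpha(S)$ for each non-alternating composition factor $S$ of $G$. Let $\rho\ge r$ be an integer that bounds $\log|H^E|$ in Theorem 3 when $d=3D$. We can take $\rho=O(r^3\ell^7)$.

A *frame* is an action $\varphi$ of $G$ on a possibly empty set of *points*, with the following properties. The points are divided into *classes* $\Delta_1,\dots,\Delta_g$ of size at least $3D$. The group $G$ permutes these classes. Finally, $\varphi(G)$ contains $W=\prod_i\mathrm{Alt}(\Delta_i)$.

Following Babai [3], we attach a small set of points to each value $x$. The group $Y=\varphi(G_x)\cap W$ has index at most $m$ in $W$. By (J), $Y\cap\mathrm{Alt}(\Delta_i)$ preserves a set $T_i$ of at most $\ell$ points and contains $\mathrm{Alt}(\Delta_i\setminus T_i)$. This set is unique, being the complement of the largest orbit. We call $T(x)=\bigcup_iT_i$ the *footprint* of $x$. Uniqueness gives $T(hx)=\varphi(h)T(x)$ for $h\in G$. So $Y$ preserves $T(x)$, while $T(x)$ has at least $2^{|T(x)|}$ images under $W$. Hence $|T(x)|\le\ell$.

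Let $\Gamma$ be a set of at least $D$ points in one class. Applying (B) to $\varphi^{-1}(\mathrm{Alt}(\Gamma))$ gives a lifting property.

**(L)** Every even permutation of $\Gamma$, extended by the identity to the other points, is induced by an element of $G$ that fixes all values whose footprints miss $\Gamma$.

In particular, each class meets some footprint, and so each point lies in some footprint.

Given a set $A$ of values, a class is *live* if at least $2D$ of its points lie outside the footprints of $A$. Those points are then *live* too. A value is *live* if its footprint contains a live point, and *dead* otherwise. The set $E(A)$ of dead values contains $A$ and is preserved by $G_A$. By (L), $G_{E(A)}$ induces all even permutations of the live points of each class, independently.

**Theorem 5.**

1. *In any frame and for any $A$, the group $G_A$ has fewer than $2r$ orbits of live values.*
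2. *In any frame, each footprint has at most one point, and there are fewer than $2r$ classes.*
3. *There is a frame in which $|G_A^{E(A)}|\le2^\rho$ for every $A$.*

**Proof:** (1) Suppose $O_1,\dots,O_{2r}$ are distinct live orbits. In turn, choose $v_j\in O_j$, a live point $p_j\in T(v_j)$, and two further live points $q_j,q_j'\notin T(v_j)$ in the class of $p_j$. Let $S_j$ consist of $q_j$, $q_j'$ and the live points of $T(v_j)$. These sets need at most $2r(\ell+2)\le D$ points altogether, so by (L) we can choose them to be disjoint.

Apply (L) to the live points in the class of $p_j$ that lie outside all the other $S_i$. We obtain $h_j\in G_A$ inducing the cycle $(p_j\,q_j\,q_j')$. Put $u_j=h_j^{-1}(v_j)$. Then $u_j\ne v_j$, and the live points of $T(u_j)$ lie in $S_j$. So $h_j$ fixes $v_i$ and $u_i$ for all $i\ne j$. Order the values with $A$ first and $v_1,u_1,\dots,v_{2r},u_{2r}$ next. Theorem 2 gives an $r$-switch, a contradiction.

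(2) Suppose $|T(x)|\ge2$. Let $A$ consist of images $x_1,\dots,x_{2r}$ of $x$ with disjoint footprints. All classes are live. Let $y_j$ be the image of $x_j$ under an element inducing a 3-cycle on one point of $T(x_j)$ and two live points. Then $y_j$ is live, and $T(y_j)$ meets $T(x_i)$ exactly when $i=j$. Since $G_A$ preserves each $T(x_i)$, the $y_j$ lie in different orbits. This contradicts (1).

If there were $2r$ classes, we could fix one value with its footprint in each of them. The stabilizer would preserve each of these classes, again giving $2r$ live orbits.

(3) Take a chief series of $G$. Consider a factor $Y/Z\cong\mathrm{Alt}(k)^e$ with $k\ge3D$. Conjugation maps $G$ into its automorphism group $\mathrm{Sym}(k)\wr\mathrm{Sym}(e)$, and the image contains the inner automorphisms. This is a frame with $e$ classes, so $e<2r$ by (2).

Let $\varphi$ be the disjoint union of all these actions, and let $W$ be the product of the alternating groups of all their classes. Each such factor $Y/Z$ has trivial centre, so $Y\cap\ker\varphi\le Z$ and $\varphi(Y)/\varphi(Z)\cong Y/Z$. By the Jordan–Hölder theorem, all composition factors $\mathrm{Alt}(k)$ of $G$ with $k\ge3D$ occur in $\varphi(G)$, and none occurs in $\ker\varphi$. Hence $\alpha(\ker\varphi)<3D$.

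None of these factors occurs in $\varphi(G)/(\varphi(G)\cap W)$ either. That group is built from a 2-group and the action on the classes, whose orbits are shorter than $2r$. So they all occur in $\varphi(G)\cap W$, which therefore has order $|W|$. Thus $\varphi$ is a frame.

Now fix $A$ and write $E=E(A)$. Let $W'$ be the product of the alternating groups on the live points of each class. By (L), $W'\le\varphi(G_E)$. So $G_A^E=G_A/G_E$ has a normal subgroup that is a section of $\ker\varphi$, with quotient a quotient of $\varphi(G_A)/W'$. By (2), $\varphi(G_A)$ fixes every point in the footprints of $A$ and permutes fewer than $2r$ classes. Modulo $W'$, its subgroup preserving every class embeds in a product of symmetric groups of degree less than $2D$. Hence $\alpha(G_A^E)<3D$, and Theorem 3 applies. $\Box$

We use this last frame from now on. A value with footprint $\{p\}$ lies *over* $p$. The values over $p$ form the *block* $\Omega_p$, and $\Omega_P$ is the union of the blocks over a set $P$. Theorem 5 says that there are fewer than $2r$ classes of blocks, and that $G$ realizes all even permutations of each class. Moreover, fixing one value in every block leaves at most $2^\rho$ symmetries.

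## 6 Competing orbits

A state might record which value was used in each block, as well as which blocks were used. For instance, take values $(j,t,b)$ with $j\le k$ and $t,b\in\{0,1\}$. Allow all permutations of $j$, flipping $b$ at any single $j$, and flipping $b$ in all values with $t=1$. There are only two orbits, yet the keys $(j,t,0)$ and tests $(j,t,1)$ form a $k$-switch under the lexicographic ordering. We show that such a choice between two orbits always yields a switch if it persists for long enough.

Let $s=2\rho+r$. Fix $A$, and let $\Gamma$ be the set of live points of one class. For $P\subseteq\Gamma$, let $M_P$ be the pointwise stabilizer of $E(A)\cup\Omega_P$. An orbit $O\subseteq\Omega_\Gamma$ of $G_A$ is *persistent* if $|\Gamma|\ge s+2D$ and $M_P$ is transitive on $O\setminus\Omega_P$ whenever $|P|\le s$.

**Theorem 6.** *Let $O$ and $O'$ be distinct persistent orbits of $G_A$ over the same $\Gamma$. For each $q\in\Gamma$, all values of $F_q=(O\cup O')\cap\Omega_q$ have the same stabilizer in $G_A$.*

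**Proof:** We repeatedly use an extension property.

$(*)$ Let $h\in G_A$ fix each point of $P\subseteq\Gamma$. Let $z_1,\dots,z_k\in O\cup O'$ lie over distinct points outside $P$, where $|P|+k\le s$. Then some element agrees with $h$ on $E(A)\cup\Omega_P$ and fixes $z_1,\dots,z_k$.

Indeed, an element of $M_P$ returns $h(z_1)$ to $z_1$. We compose $h$ with it, add the point under $z_1$ to $P$, and repeat.

*Step 1. There is a set $P_0$ of at most $\rho$ points such that, for $q\in\Gamma\setminus P_0$, any element of $M_{P_0}$ fixing one value of $F_q$ fixes them all.*

Otherwise we can choose in turn distinct points $q_1,\dots,q_{\rho+1}$, values $z_j\in F_{q_j}$, and elements $\mu_j\in M_{\{q_1,\dots,q_{j-1}\}}$ that fix $z_j$ but act non-trivially on $F_{q_j}$. By $(*)$, we may assume that $\mu_j$ also fixes the later $z_i$. Let $B=A\cup\{z_1,\dots,z_{\rho+1}\}$. Every $\mu_j$ lies in $G_B$, and every $F_{q_j}$ lies in $E(B)$. Fixing the sets $F_{q_j}$ pointwise, one after another, shrinks $G_B^{E(B)}$ each time. This contradicts Theorem 5(3).

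*Step 2. If the theorem fails, we can make the stabilizers within a block non-trivial and minimal.*

Consider a set $B$ obtained by adding values of $O\cup O'$ to $A$, where the set $P$ of points under the added values contains $P_0$ and has $|P|<2\rho$. For $q\in\Gamma\setminus P$ and $z\in F_q$, let $L_B(z)$ be the group induced by $G_{B,z}$ on $F_q$.

The stabilizer of $q$ in $M_P$ is transitive on both $O\cap F_q$ and $O'\cap F_q$. By Step 1, the group it induces on $F_q$ has trivial point stabilizers. So the two sets have the same size $f$. As $M_P\le G_B\le G_A$, they are also the orbits on $F_q$ of the stabilizer of $q$ in $G_B$. Hence all the groups $L_B(z)$ have the same order $\kappa(B)$. This does not depend on $q$, since $M_P$ is transitive on $\Gamma\setminus P$. By Theorem 5(3), $\kappa(B)\le2^\rho$.

Suppose the theorem fails. Then an element of $G_A$ fixes one value of some $F_q$ and moves another. After conjugating, we may assume $q\notin P_0$. Let $B$ consist of $A$ and one value of $F_p$ for each $p\in P_0$. By $(*)$, $\kappa(B)>1$.

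Suppose now that, for some $q\notin P$ and $x,u\in F_q$, the stabilizer $J$ of $u$ in $L_B(x)$ is proper and non-trivial. We claim that $\kappa(B\cup\{x,u\})=|J|$. Take $z\in F_{q'}$ for another point $q'\notin P$, and let $K=G_{B,x,z}$. By $(*)$, $K$ induces $L_B(x)$ on $F_q$, so $K_u$ induces $J$ there. On $F_{q'}$, the group $K_u$ induces $L_{B\cup\{x,u\}}(z)$. It is thus enough to show that $K$ has the same kernel on $F_q$ and on $F_{q'}$.

Let $h\in K$ be trivial on $F_q$, and let $\mu\in M_P$ map $q$ to $q'$. Then $h'=\mu h\mu^{-1}$ is trivial on $F_{q'}$ and agrees with $h$ on $E(A)\cup\Omega_P$. So $h'^{-1}h$ lies in $M_P$ and fixes $z$. By Step 1 it is trivial on $F_{q'}$, and hence so is $h$. The converse is symmetric, and the claim follows.

We add such $x,u$ to $B$ for as long as possible. Each addition at least halves $\kappa$ and keeps it above 1. There are thus fewer than $\rho$ additions, and $|P|<2\rho$ throughout. At the end, $\kappa=\kappa(B)>1$ and every orbit of every $L_B(x)$ has size 1 or $\kappa$.

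*Step 3. These stabilizers give a switch.*

Fix $q\in\Gamma\setminus P$ and write $L(x)$ for $L_B(x)$. Each $L(x)$ fixes a value of $F_q$ other than $x$. Otherwise, counting in $O\cap F_q$ and in $O'\cap F_q$ would give both $f\equiv1$ and $f\equiv0\pmod\kappa$.

There are also $x\in O\cap F_q$ and $y\in O'\cap F_q$ with $L(x)\ne L(y)$. Otherwise all these groups would coincide, and so would be trivial. Let $u\ne x$ be fixed by $L(x)$, and let $u'\ne y$ be fixed by $L(y)$. Comparing orders gives $L(u)=L(x)$ and $L(u')=L(y)$. So the four values are distinct, $L(x)$ moves $u'$, and $L(y)$ moves $u$.

Using $M_P$, take images $(x_j,y_j,u_j,u_j')$ of this quadruple over $r$ distinct points $q_j\notin P$. Order the values with $B$ first, $x_1,y_1,\dots,x_r,y_r$ next, and all the $u_j,u_j'$ last. Let $a$ list $B$ in increasing order. We take $x_j,y_j$ as keys and $u_j,u_j'$ as tests.

Any choice of keys $z_j\in\{x_j,y_j\}$ is accepted after $a$. Indeed, a value smaller than $z_j$ lies in $B$, or over a point already fixed, or in a different $G_A$-orbit. By $(*)$, and since $|P|+r\le s$, the resulting state induces exactly $L_B(z_j)$ on $F_{q_j}$.

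If $z_j=x_j$, then $u_j$ is fixed, so it is allowed and leaves the state unchanged. The test $u_j'$ can be moved to a value of $F_{q_j}$ other than $u_j$ and $u_j'$. That value is smaller, so $u_j'$ is not allowed. The case $z_j=y_j$ is symmetric. We have built an $r$-switch, a contradiction. $\Box$

## 7 Counting states

We read a word one letter at a time. Consider the step that adds $x$ to the set $A$ of earlier letters. It is *live* or *dead* according as $x$ is live or dead for $A$. A dead step does not change the live points. A live step removes the point under $x$, and may thereby *close* its class by leaving fewer than $2D$ points.

A step is *regular* if it is live, closes no class, and separates no two values that shared an orbit and remain live. A word is *reduced* if each letter is moved by the stabilizer of the earlier ones. Every state is reached by a reduced accepted word.

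**Theorem 7.**

1. *In a regular step, the $G_A$-orbit of $x$ lies over one class, and $G_{E(A)}$ is transitive on it. Consequently $G_{A,x}$ and $G_A$ induce the same group on $E(A)$.*
2. *A reduced word has fewer than $R=4r^2(\rho+1)$ steps that are not regular.*

**Proof:** (1) The group $G_{E(A)}$ is normal in $G_A$, so $G_{A,x}$ preserves the $G_{E(A)}$-orbit of $x$. It also preserves the class under $x$. By (L), a live $G_{E(A)}$-orbit with a value over some class has values over all live points of that class. Some of these remain live after the step. So if the $G_A$-orbit of $x$ contained two $G_{E(A)}$-orbits, or lay over two classes, the step would separate live values. Transitivity gives $G_A=G_{E(A)}G_{A,x}$, and the last assertion follows.

(2) In any word, fewer than $2r$ steps close a class. Between them the number of live orbits never falls, and it rises at each irregular live step. By Theorem 5(1), any word therefore has fewer than $4r^2$ irregular live steps.

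To count the dead steps of a reduced word, let $A_t$ be the set of its first $t$ letters, and let $B_t$ be the set of those added in live steps. The sets $A_t$ and $B_t$ have the same live points. The word formed by the live steps alone has fewer than $4r^2$ irregular steps. These cut the times $t$ into at most $4r^2$ intervals.

Consider an interval ending at time $e$, and a dead letter $x_t$ within it. Some element of $G_{A_{t-1}}\le G_{B_{t-1}}$ moves $x_t$. By repeated use of (1), some element of $G_{B_e}$ agrees with it on $E(A_{t-1})$. This element moves $x_t$ and fixes all earlier letters. So fixing the dead letters of the interval in turn shrinks $G_{B_e}^{E(B_e)}$ each time. By Theorem 5(3), the interval has at most $\rho$ dead steps. $\Box$

We can now prove the bound used in Theorem 1.

**Theorem 8.** *If a permutation group $G$ on $m\ge2$ values has no $r$-switch under any ordering, then*
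$$\log N(G)=O(r^9\log^{15}m),$$
*with an absolute implied constant.*

**Proof:** Fix an ordering. The *configuration* of a set $A$ is the group $G_A$ together with the set of live points. A configuration and the next letter determine the next configuration. We first count the configurations that can be reached from a given one by an accepted run of regular steps.

There are fewer than $2r$ live orbits at the start of the run. During the run, each loses only the values over points that are hit, and no point is hit twice. Each letter is the least remaining value of its orbit. Call an orbit *frequent* if the run uses it more than $s$ times.

We claim that a frequent orbit $O$ is persistent. By Theorem 7(1), it lies over the live points $\Gamma$ of one class. This class does not close, so $|\Gamma|\ge s+2D$. Let $x$ be the last letter taken from $O$, and let $B$ be the set of all letters before it, including $A$. Let $P$ be any set of at most $s$ points hit by earlier uses of $O$ in the run. Then $M_P\ge G_{E(B)}$. By Theorem 7(1), the values of $O$ in the block of $x$ therefore lie in one $M_P$-orbit. By (L), $M_P$ is transitive on $\Gamma\setminus P$, and hence on $O\setminus\Omega_P$. Conjugating in $G_A$ extends this to every $P\subseteq\Gamma$ with $|P|\le s$. This proves the claim.

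We now record the last letter taken from each frequent orbit, and all letters taken from each of the other orbits. There are at most $(m+1)^{2r(s+1)}$ possible records.

The record determines which points are hit. They are the points under the values that, within some used orbit, are no larger than the last letter taken from that orbit.

The record also determines the final state. This is the intersection of the groups $G_{A,x}$ over the letters $x$ of the run, and the letters from infrequent orbits are known. Consider any other point that is hit. If just one frequent orbit lies over its class, the letter used there is the least value of that orbit in the block. If several do, Theorem 6 shows that all possible letters give the same group $G_{A,x}$.

By Theorem 7(2), every state is reached in $R$ stages, each made of a possibly empty regular run and at most one further letter. Hence
$$N(G)\le(m+1)^{(2r(s+1)+1)R}.$$
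Since $s=O(\rho)$ and $R=O(r^2\rho)$, we obtain $\log N(G)=O(r^3\rho^2\ell)=O(r^9\ell^{15})$. $\Box$

In the other direction, the $2^r$ choices of keys in an $r$-switch lead to different states, so $r\le\log N(G)$. For every group, then, the size of the largest switch and the logarithm of $N(G)$ are polynomially related, up to powers of $\log m$.

## 8 Related work

Lexicographic symmetry breaking constraints are due to Crawford *et al.* [7]. Roney-Dougal *et al.* [16] and Puget [14] used stabilizers to remove all value-symmetric solutions in polynomial time. Law and Lee introduced the value precedence constraint [9], and Walsh gave propagators for one or several classes of interchangeable values [18].

The closest results to ours are Walsh's NP-completeness theorem [19], whose reduction our switches abstract, and the automaton of Bessiere *et al.* [5]. The latter makes propagation fixed-parameter tractable in the number of listed symmetries. Both are surveyed in [20]. We know of no earlier classification of this propagation problem over all groups.

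Luks and Roy [11], Narodytska and Walsh [13], and Anders, Brenner and Rattan [2] study the difficulty of expressing or checking complete symmetry breaking constraints for other kinds of symmetry. For value symmetry checking is easy, and the difficulty lies in pruning. Our separate treatment of large alternating sections follows the work of Luks [10] and Babai [3] on graph isomorphism. The link between decompositions and monotone circuits is due to Bessiere *et al.* [6].

## 9 Conclusion

When the value ordering is part of the input, a class of groups has quasi-polynomial CNF decompositions of $\mathrm{ValSymBreak}$ exactly when its stabilizer automata have quasi-polynomial size. Under (H), the same condition characterizes quasi-polynomial time propagation. For solvable groups, the condition is simply that the group has quasi-polynomial order, and the ordering is irrelevant.

Two questions remain open. We have not separated polynomial from quasi-polynomial cost. Nor have we classified groups with large alternating sections under a single prescribed ordering.

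## References

1. N. Alon, R. Boppana. The monotone circuit complexity of Boolean functions. *Combinatorica* 7, 1987.
2. M. Anders, S. Brenner, G. Rattan. The complexity of symmetry breaking beyond lex-leader. CP 2024. arXiv:2407.04419.
3. L. Babai. Graph isomorphism in quasipolynomial time. STOC 2016. arXiv:1512.03547.
4. F. Bacchus. GAC via unit propagation. CP 2007.
5. C. Bessiere, E. Hebrard, B. Hnich, Z. Kiziltan, C.-G. Quimper, T. Walsh. The parameterized complexity of global constraints. AAAI 2008. arXiv:0903.0467.
6. C. Bessiere, G. Katsirelos, N. Narodytska, T. Walsh. Circuit complexity and decompositions of global constraints. IJCAI 2009. arXiv:0905.3757.
7. J. Crawford, M. Ginsberg, E. Luks, A. Roy. Symmetry-breaking predicates for search problems. KR 1996.
8. J. Dixon, B. Mortimer. *Permutation Groups*. Springer, 1996.
9. Y. C. Law, J. H. M. Lee. Global constraints for integer and set value precedence. CP 2004.
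10. E. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. *J. Comput. Syst. Sci.* 25, 1982.
11. E. Luks, A. Roy. The complexity of symmetry-breaking formulas. *Ann. Math. Artif. Intell.* 41, 2004.
12. A. Maróti. On the orders of primitive groups. *J. Algebra* 258, 2002.
13. N. Narodytska, T. Walsh. Breaking symmetry with different orderings. CP 2013. arXiv:1306.5053.
14. J.-F. Puget. Breaking all value symmetries in surjection problems. CP 2005.
15. C.-G. Quimper, T. Walsh. Decomposing global grammar constraints. CP 2007.
16. C. Roney-Dougal, I. Gent, T. Kelsey, S. Linton. Tractable symmetry breaking using restricted search trees. ECAI 2004.
17. Á. Seress. *Permutation Group Algorithms*. Cambridge University Press, 2003.
18. T. Walsh. Symmetry breaking using value precedence. ECAI 2006. arXiv:0903.1136.
19. T. Walsh. Breaking value symmetry. CP 2007. arXiv:0903.1146.
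20. T. Walsh. Parameterized complexity results in symmetry breaking. IPEC 2010. arXiv:1009.1174.
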